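# The price of a tight zooming-out factor in quantized tracking control with zero-input linear observers under DoS attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quantized tracking of an unstable leader under Denial-of-Service (DoS) attacks that block all links at once. The followers run a linear distributed observer of any finite order, possibly time-varying, in which an attack only removes the coupling term. Their quantizers share one scaling parameter. The scaled error must remain bounded for every attack pattern and every undirected graph whose grounded Laplacian has its spectrum in a given interval. For this class, we characterize the boundary of the feasible zooming-in and zooming-out factors as a limit of linear programs, and enclose it between two explicit curves. A tight zooming-out factor rules out all acceleration, and is strictly suboptimal whenever some resilience is possible. Where tight designs guarantee the resilience $(1-\psi)^+$, with $\psi$ a normalized instability of the leader, the optimum is at most $1/\psi$. This bound is asymptotically attained in a regime of poorly conditioned graphs. In that regime the optimum tends to zero, although the same class of observers tolerates any fixed attack level below one under exact communication.

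## 1 Introduction

Agents that cooperate over a wireless network must cope with limited bandwidth and with jamming. DoS attacks are commonly described by their frequency and duration [2]. Limited bandwidth is commonly handled by a quantizer whose scale shrinks as the agents approach agreement [3].

When both are present, the scale is multiplied by $\gamma_1<1$ after a successful transmission and by $\gamma_2>1$ after a failure. In [4], $\gamma_2$ depends on the longest outage. In [5], it is lowered to the spectral radius of the agents' dynamics, under an additional condition on the DoS frequency. The paper [6] holds the scale constant during outages of bounded length.

The closest work is that of Feng, Ran, Zhang, Xie and Xu [1]. Their observer drops its coupling term during attacks, which we call the zero-input strategy. By making the error dynamics triangular, they bring $\gamma_2$ arbitrarily close to the leader's spectral radius $\rho$, with a quantization range that does not depend on the attack. They identify $(\gamma_1,\gamma_2)$ as the bottleneck of resilience. If $\chi$ is the condition number of the graph, their best gain gives $\gamma_1\approx\rho r$ and the resilience $(1-\psi)^+$, where

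$$r=\frac{\chi-1}{\chi+1},\qquad \psi=\frac{\ln\rho}{\ln(1/r)}.$$

Without attacks, memory is known to help. Dynamic filters relax consensusability conditions [7], and Chebyshev iteration replaces $r$ by $q=(\sqrt\chi-1)/(\sqrt\chi+1)$ [8]. Apers and Sarlette [9] showed that link failures can destabilize a two-step filter, and restored stability by limiting its acceleration. Later work treats slowly varying networks [10, 11] and the sensitivity of Chebyshev schemes to small perturbations [12]. To our knowledge, no bound relating the two zooming factors is available for observers with arbitrary memory.

This paper asks what a tight zooming-out factor costs. The contributions are threefold.

- **The trade-off.** For zero-input linear observers with an attack-independent bound on the scaled error, we characterize the feasible pairs $(\gamma_1,\gamma_2)$ up to their boundary. Designs valid on a whole spectral interval must satisfy
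$$\frac{\rho^2-\gamma_1^2}{\rho^2+\gamma_1^2}\le\sqrt{(1-r^2)\left(1-\gamma_1^2/\gamma_2^2\right)}. \tag{1}$$
- **The bottleneck.** Among these designs, that of [1] is optimal as $\gamma_2\to\rho$. It is strictly improved by a larger $\gamma_2$ whenever $1<\rho<1/q$. None of them guarantees a resilience above $1/\psi$.
- **Its origin.** If $1/\chi\ll\ln\rho\ll1/\sqrt\chi$, the best guaranteed resilience is asymptotic to $1/\psi$ and tends to zero. With exact communication, the tolerable attack level of zero-input observers tends to one.

Section 2 gives the framework and Section 3 the observers. Section 4 contains the results, Section 5 two examples, and Section 6 the conclusions. The complex-analytic proofs are in the Appendix.

**Notation.** We write $t^+=\max\{t,0\}$, $\mathbf 1$ for the all-ones vector, and $\otimes$ for the Kronecker product. The letter $C$ without an index denotes a positive constant that may change between occurrences. Natural logarithms are used throughout.

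## 2 Framework

**Communication graph:** The $N$ followers communicate over an undirected graph with weights $a_{ij}$ and Laplacian $\mathcal L$. The leader's links are given by $\mathcal D=\mathrm{diag}(a_{10},\dots,a_{N0})$. The designer knows that the spectrum of $\mathcal H=\mathcal L+\mathcal D$ lies in $[a,b]$, where $0<a<b$. The design must serve every such graph. We set $\chi=b/a$.

**System description:** The leader and the followers obey

$$v(k+1)=Sv(k),\qquad x_i(k+1)=A_ix_i(k)+B_iu_i(k),\qquad y_i(k)=C_ix_i(k),$$

with sampling interval $\Delta$. The spectral radius of $S$ is $\rho>1$. Bounds on all initial states are known. As in [1], we assume that there are $K_i,F_i,V_i$ such that $A_i+B_iK_i$ is Schur stable, $F_iS=A_iF_i+B_iV_i$ and $C_iF_i=I$.

**Quantizer for followers' state:** The map $Q$ rounds each coordinate to a nearest integer in $[-R_f,R_f]$. It is unsaturated if every coordinate has modulus at most $R_f+1/2$. Let $\sigma_k=1$ if the transmissions at step $k$ succeed, and $\sigma_k=0$ otherwise. Starting from $\theta_0>0$, the scaling parameter follows

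$$\theta_k=\begin{cases}\gamma_1\theta_{k-1},&\sigma_k=1,\\ \gamma_2\theta_{k-1},&\sigma_k=0.\end{cases}$$

**Quantizer for leader's state:** The leader's neighbors hold an estimate $\hat v$. We assume that, for some constant $E_v$ and every attack pattern,

$$\|\hat v(k)-v(k)\|\le E_v\theta_k. \tag{2}$$

By the proof of [1, Proposition 2], this is achievable if $\gamma_2>\rho$ and each coordinate associated with an eigenvalue of modulus $\zeta$ receives more than $\log_2(\zeta/\gamma_1)$ bits. Thus the ceiling effect of [1] is inactive, and only the bottleneck is at issue.

### 2.1 Time-constrained DoS

An attack blocks all links and may begin at time $0$. We use the model of [2].

**Assumption 1** (*DoS frequency*). An interval of length $t$ contains at most $\eta+t/\tau_D$ attack onsets.

**Assumption 2** (*DoS duration*). An interval of length $t$ is under attack for a total time of at most $\kappa+t/T$.

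We call $\nu=1/T+\Delta/\tau_D$ the *attack level*. An attack of length $t$ covers at most $t/\Delta+1$ sampling instants. Hence at most $\nu k+C$ of the first $k$ transmissions fail. For $\gamma_1<1<\gamma_2$, it follows that $\theta_k\to0$ whenever

$$\nu<d(\gamma_1,\gamma_2):=\frac{\ln(1/\gamma_1)}{\ln(\gamma_2/\gamma_1)}. \tag{3}$$

This is the resilience bound of [1, 4].

**Control objectives:** The observer errors must stay within a fixed multiple of $\theta_k$, and $Q$ must remain unsaturated, whatever the attack. Under (3), we require $y_i(k)-v(k)\to0$. We wish to maximize $d$.

## 3 Controller design

A *zero-input observer* is a system

$$z_i(k+1)=M_kz_i(k)+\sigma_kG_k\Big[\sum_{j}a_{ij}\big(\hat z_j(k)-\hat z_i(k)\big)+a_{i0}\big(\Pi\hat v(k)-\hat z_i(k)\big)\Big], \tag{4}$$

where $\Pi$ has full column rank and $M_k\Pi=\Pi S$. The state $z_i$ has any finite dimension. The real matrices $M_k,G_k$ may depend on time in any way, but not on the attack. The decoded states start from zero and follow

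$$\hat z_j(k)=M_{k-1}\hat z_j(k-1)+\sigma_k\theta_{k-1}Q\Big(\frac{z_j(k)-M_{k-1}\hat z_j(k-1)}{\theta_{k-1}}\Big).$$

The control input is $u_i=K_ix_i+(V_i-K_iF_i)\Pi^\dagger z_i$, where $\Pi^\dagger\Pi=I$. Written in the leader's original coordinates, the observer of [1] has the form (4) with $\Pi=I$ and $M_k=S$.

Let $\delta_i=z_i-\Pi v$. Without quantization errors, the component of $\delta$ associated with an eigenvalue $\lambda$ of $\mathcal H$ has the transition matrix

$$\Phi_\lambda(k,j)=(M_{k-1}-\sigma_{k-1}\lambda G_{k-1})\cdots(M_j-\sigma_j\lambda G_j).$$

**Definition 1.** A pair $0<\gamma_1<\gamma_2$ is *feasible* if some zero-input observer satisfies

$$\|\Phi_\lambda(k,0)\|\le C\gamma_1^{m}\gamma_2^{k-m},\qquad m=\sigma_0+\dots+\sigma_{k-1}, \tag{5}$$

for all $k$, all binary sequences $\sigma$ and all $\lambda\in[a,b]$.

**Remark 1.** Condition (5) says that $\delta(k)/\theta_k$ is uniformly bounded when the quantization errors vanish. It is necessary for any guarantee on $\delta(k)/\theta_k$ that uses only bounds on the size of those errors, as in [1]. Every finite pattern satisfies Assumptions 1 and 2 for large $\kappa$ and $\eta$. Quantifying over all $\sigma$ therefore means that the bound must not depend on $\kappa$ and $\eta$, which is also the case in [1, Proposition 1]. ∎

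**Controller design:** Fix a period $n$ and a linear functional $L$ on the real polynomials of degree at most $n$ in a variable $c$, with $L[1]=1$. Put

$$P_m(\lambda)=L[(1-\lambda c)^m],\qquad 0\le m\le n.$$

Choose distinct reals $c_0,\dots,c_n$. Lagrange interpolation gives weights $w_l$ such that $L[f]=\sum_lw_lf(c_l)$, and they sum to one. Let $D=\mathrm{diag}(c_l)$, and set

$$\Pi=\mathbf 1\otimes I,\quad M_k=W_k\otimes S,\quad G_k=W_kD\otimes S,\quad W_k=\begin{cases}\mathbf 1w^T,&n\mid k+1,\\ I,&\text{otherwise.}\end{cases} \tag{6}$$

We call (6) a *bank*. Each follower runs copies of the static observer with gains $c_lS$. Every $n$ steps, it restarts all copies from one affine combination of them.

## 4 Stability analysis

For $0<\gamma<1$, define

$$E_n(\gamma)=\min_{L[1]=1}\ \max_{0\le m\le n,\ \lambda\in[a,b]}\gamma^{\,n-m}|P_m(\lambda)|,\qquad p(\gamma)=\inf_{n\ge1}E_n(\gamma)^{1/n}. \tag{7}$$

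The minimization is a semi-infinite linear program in the moments $L[c^j]$. Its minimum is attained because the polynomials $(1-ac)^m$ form a basis. Taking $m=0$ shows that $p(\gamma)\ge\gamma$. The first proposition shows that banks are as good as all zero-input observers.

**Proposition 1.** Let $\gamma=\gamma_1/\gamma_2<1$.

- a) If $(\gamma_1,\gamma_2)$ is feasible, then $\gamma_1\ge\rho\,p(\gamma)$.
- b) If $\gamma_1>\rho\,p(\gamma)$, then the pair is feasible by means of a bank. Under (2), a finite $R_f$ prevents saturation for every attack pattern. If also $\gamma_1<1$, tracking is achieved under (3).
- c) $E_n(\gamma)^{1/n}\to p(\gamma)$ as $n\to\infty$.

**Proof.** a) We use the symmetrization idea of Minsky and Papert [13]. Let $s$ be an eigenvalue of $S$ with $|s|=\rho$. Applying $\Pi$ to an eigenvector and normalizing gives a unit vector $u$ with $M_ku=su$ for all $k$. The polynomial

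$$f(t_0,\dots,t_{n-1})=s^{-n}u^*(M_{n-1}-t_{n-1}G_{n-1})\cdots(M_0-t_0G_0)u$$

is affine in each variable, and $f(0)=1$. Let $\bar f_j$ be the mean of its $\binom nj$ coefficients of degree $j$. Define $L[c^j]=(-1)^j\operatorname{Re}\bar f_j$.

Among the patterns with exactly $m$ successes, a given set of $j$ steps is entirely successful in a fraction $\binom mj/\binom nj$. The mean of $\operatorname{Re}f(\lambda\sigma)$ over these patterns is therefore

$$\sum_j\binom mj\lambda^j\operatorname{Re}\bar f_j=P_m(\lambda).$$

By (5),

$$|P_m(\lambda)|\le C\rho^{-n}\gamma_1^m\gamma_2^{n-m}. \tag{8}$$

Thus $p(\gamma)^n\le E_n(\gamma)\le C(\gamma_1/\rho)^n$ for all $n$, which proves a).

b) Choose $n$ with $\rho E_n^{1/n}<\gamma_1$, and build (6) from a minimizer in (7). A complete period with $m$ successes has the transition matrix $\mathbf 1w^T(I-\lambda D)^m\otimes S^n$. Since $w^T(I-\lambda D)^m\mathbf 1=P_m(\lambda)$, we have

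$$\Phi_\lambda(k,j)=\Big(\prod_tP_{m_t}(\lambda)\Big)X\otimes S^{k-j}. \tag{9}$$

The product runs over the complete periods in $[j,k)$ other than the first, and $m_t$ counts their successes. The matrix $X$ is a product of at most $3n$ uniformly bounded factors.

Now $|P_m|\le E_n\gamma^{m-n}$. Also, $\theta_k/\theta_j$ differs by a bounded factor from $\gamma_1^m\gamma_2^{k-j-m}$, where $m$ counts the successes in $[j,k)$. Hence, for some $\mu<1$,

$$\|\Phi_\lambda(k,j)\|\le C\mu^{k-j}\theta_k/\theta_j \tag{10}$$

for every pattern. This proves feasibility. The pattern without successes also gives $\|M_{k-1}\cdots M_j\|\le C\gamma_2^{k-j}$.

Next let $R_f=\infty$ and $e=z-\hat z$. Then $\|e(k)\|\le C\theta_k$ at $k=0$ and at every successful step. Moreover, $\delta(k+1)=(I\otimes M_k)\delta(k)+h(k)$, where

$$h(k)=\sigma_k\big[-(\mathcal H\otimes G_k)(\delta(k)-e(k))+\mathcal D\mathbf 1\otimes G_k\Pi(\hat v(k)-v(k))\big].$$

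Diagonalize $\mathcal H$ and apply variation of constants. By (2) and (10), $\|\delta(k)\|\le C\theta_k\sum_{t\ge0}\mu^t\le C\theta_k$. Therefore $\|h(k)\|\le C\theta_k$.

For $k\ge1$, let $j$ be the last successful step before $k$, or $0$ if there is none. The stacked quantizer input at step $k$ is

$$\theta_{k-1}^{-1}(I\otimes M_{k-1}\cdots M_{j+1})\big[(I\otimes M_j)e(j)+h(j)\big].$$

It is bounded independently of the attack, because $\theta_{k-1}=\gamma_2^{k-1-j}\theta_j$. Any $R_f$ above this bound produces the same trajectory, without saturation.

Finally, $\tilde x_i=x_i-F_iv$ satisfies

$$\tilde x_i(k+1)=(A_i+B_iK_i)\tilde x_i(k)+B_i(V_i-K_iF_i)\Pi^\dagger\delta_i(k).$$

Under (3), $\delta_i\to0$, and so $y_i-v=C_i\tilde x_i\to0$.

c) Fix $\gamma$ and any $\gamma_1>\rho p(\gamma)$. Part b) and (8) give $\limsup E_n^{1/n}\le\gamma_1/\rho$. Let $\gamma_1$ decrease to $\rho p(\gamma)$. ∎

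The next proposition locates the boundary explicitly. Its proof is in the Appendix.

**Proposition 2.** Let $\tau_0=\operatorname{artanh}\gamma$ and $\ell_0=\operatorname{artanh}r=\frac12\ln\chi$. Define

$$\ell_-=\operatorname{arcosh}(\cosh\tau_0\cosh\ell_0),\qquad \ell_+=\tau_0+\operatorname{arcosh}\big(\cosh\tau_0\cosh(\ell_0-\tau_0)\big).$$

- a) For $0<\gamma<1$, one has $p(\gamma)\ge\tanh(\ell_-/2)$. Consequently, every feasible pair satisfies (1).
- b) For $\gamma\le r$, one has $p(\gamma)\le\tanh(\ell_+/2)$. For $\gamma\ge r$, one has $p(\gamma)=\gamma$.
- c) For each $\bar\gamma\in(0,r)$ there is $\varepsilon>0$, depending only on $\bar\gamma$ and $\chi$, such that every feasible pair with $\gamma_1\le\rho\bar\gamma$ has $\gamma_2\ge(1+\varepsilon)\rho$. This holds even if (5) is required only for $\lambda=a$ and $\lambda=b$.

**Remark 2.** Both bounds tend to the Chebyshev factor $q=\tanh(\ell_0/2)$ as $\gamma\to0$. If $\chi(1-\gamma)\to\infty$, then $\ell_0-\tau_0\to\infty$ and $e^{\ell_\pm}\sim e^{\ell_0}\cosh\tau_0$. In that case the bounds give the sharp law

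$$\ln\frac1{p(\gamma)}\sim2\sqrt{\frac{1-\gamma^2}{\chi}}.$$

A zoom ratio $\gamma$ thus retains the fraction $\sqrt{1-\gamma^2}$ of the Chebyshev exponent. ∎

Let $d^*$ be the supremum of $d(\gamma_1,\gamma_2)$ over the feasible pairs with $\gamma_1<1$, or $0$ if there is none. We can now state the main result.

**Theorem 1.**

- a) Along any sequence of feasible pairs with $\gamma_1<1$ and $\gamma_2\to\rho$, one has $\limsup d\le(1-\psi)^+$.
- b) One has $d^*>0$ if and only if $\rho q<1$. In that case,
$$(1-\psi)^+<d^*\le1/\psi.$$
- c) If $\chi\to\infty$ and $\sqrt\chi\ln\rho\to0$, then $d^*\ge(1-o(1))/(1+\psi)$. If in addition $\chi\ln\rho\to\infty$, then
$$d^*\sim\frac1\psi\sim\frac2{\chi\ln\rho}.$$

**Proof.** Proposition 2 c) gives $\liminf\gamma_1\ge\rho r$, and a) follows from (3).

Write $R=\ln(1/r)$, $\epsilon=\ln(1/\gamma)$ and $\alpha=\ln(1/p(\gamma))$. By Proposition 1,

$$d^*=\sup_{\epsilon>0}\ (\alpha-\psi R)^+/\epsilon. \tag{11}$$

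b) Proposition 2 gives $p(\gamma)\ge q$, with convergence to $q$ as $\gamma\to0$. This proves the first claim.

The function $\ln(1-e^{-t})$ is concave in $\ln t$, since $t/(e^t-1)$ decreases. Also $1-e^{-t}\le\tanh t$ for $t\ge0$. Proposition 2 a) therefore yields

$$\tanh\alpha\le\sqrt{(1-e^{-2\epsilon})(1-e^{-2R})}\le1-e^{-2\sqrt{\epsilon R}}\le\tanh\big(2\sqrt{\epsilon R}\big).$$

Hence

$$\alpha\le2\sqrt{\epsilon R}\le\psi R+\epsilon/\psi, \tag{12}$$

and (11) gives $d^*\le1/\psi$.

For the strict lower bound, only $\psi<1$ remains. Take $\tau_0=\ell_0-t$ with $t>0$ small. Then $\ell_+=2\tau_0+O(t^2)$, so $\alpha\ge\epsilon-O(t^2)$. On the other hand, $\epsilon\ge R+t/C$. For small $t$,

$$d^*\ge1-\frac{\psi R+O(t^2)}{R+t/C}>1-\psi.$$

c) Here $R\sim2/\chi$. Put $y=1+\psi$ and choose $\epsilon=y^2R$. Then $\epsilon>R$, and $\epsilon=(\sqrt R+\ln\rho/\sqrt R)^2\to0$. Define $\bar\alpha>0$ by $e^{-\bar\alpha}=\tanh(\ell_+/2)$, so that $\bar\alpha\le\alpha$. The definition of $\ell_+$ reads

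$$\frac{\cosh\bar\alpha-e^{-\epsilon}}{\sinh\bar\alpha}=\frac{1-e^{-\epsilon-R}}{\sqrt{(1-e^{-2\epsilon})(1-e^{-2R})}}.$$

By (12), $\bar\alpha^2\le4\epsilon R=o(\epsilon)$. The two sides are thus asymptotic to $\epsilon/\bar\alpha$ and $(\epsilon+R)/(2\sqrt{\epsilon R})$, respectively. Hence

$$\bar\alpha\sim R\,\frac{2y^3}{1+y^2}\ge R(2y-1)=R(1+2\psi).$$

Substitution in (11) gives the first claim. If $\chi\ln\rho\to\infty$, then $\psi\to\infty$, and b) gives the second. ∎

For a static triangular gain, the bound $1-\psi$ is the same with and without quantization [1]. Once memory is allowed, the two problems separate.

**Theorem 2.** Suppose that communication is exact, that is, $\hat z_j=z_j$ and $\hat v=v$ at successful steps. Let $\nu<1$ and

$$\ln\rho<\frac{(1-\nu)^2}{6\sqrt\chi}.$$

Then one bank achieves tracking on every admissible graph, for all attacks of level at most $\nu$ and all $\kappa,\eta$.

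The proof is in the Appendix.

**Remark 3.** **a)** Take, for instance, $\ln\rho=\chi^{-3/4}$ with $\chi\to\infty$. With exact communication, the tolerable level tends to one, whereas $d^*\sim2\chi^{-1/4}$. The gap does not come from a shortage of bits, since $R_f$ is unrestricted. It comes from requiring one scaling parameter to dominate all graph modes under all attack patterns.

**b)** For periodic observers, $\gamma_1<\rho p(\gamma)$ implies an actual instability of the scaled error. The Berger–Wang theorem [15] states that the joint spectral radius of a finite set of matrices is the supremum of the length-normalized spectral radii of their products. Suppose that no $\lambda\in[a,b]$ and no periodic attack gave a scaled monodromy matrix of spectral radius above one. That theorem and the compactness of $[a,b]$ would then make $(1+\varepsilon)(\gamma_1,\gamma_2)$ feasible for every $\varepsilon>0$, contradicting Proposition 1 a).

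**c)** The zero-input structure is essential for the converse results. Suppose that $M_k$ may depend on $\sigma_k$. One can then propagate all states by $S$ and perform Polyak's heavy-ball update [16] at successful steps only. The transition matrix becomes $B_\lambda^m\otimes S^k$, where $B_\lambda$ has spectral radius $q$. Thus (5) holds for all $\gamma_1>\rho q$ and $\gamma_2>\rho$, which outperforms every bank. Theorem 1 measures what is lost when the observer's internal dynamics ignore the acknowledgments.

**d)** A bank of period $n$ transmits up to $n+1$ vectors per step. Approaching the boundary may need a long period, and we do not optimize the followers' data rate. ∎

## 5 Numerical examples

The numbers below are evaluations of the preceding formulas.

**Example 1:** In [1, Example 1], $\rho=1.1052$ and the certified resilience is $0.4546$. The reported gain $0.4683I$ and closed-loop spectral radius $0.9161$ place the spectrum in an interval with $\chi=10.7$. For this interval, tight designs are limited to $1-\psi\approx0.466$.

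For $\gamma=2/3$, Proposition 2 gives $0.6416\le p(\gamma)\le0.6941$. Hence $(\gamma_1,\gamma_2)=(0.768,1.152)$ is feasible, with resilience $d>0.65$. Since $\gamma_1>\rho/2$, the leader's single bit per coordinate still suffices.

**Example 2:** Let $S=2$ and $[a,b]=[1,3]$. Then $\psi=1$, so tight designs guarantee no resilience. Take period $n=2$ with two copies, of gains $c_0=0$ and $c_1=1/2$, and weights $-1/7$ and $8/7$. The copy with zero gain needs no communication. We have

$$P_1(\lambda)=1-\tfrac47\lambda,\qquad P_2(\lambda)=\tfrac17\big(2(\lambda-2)^2-1\big).$$

On $[1,3]$, $|P_1|\le5/7$ and $|P_2|\le1/7$, so $E_2(1/5)\le1/7$. The pair $(0.76,3.8)$ is therefore feasible, with $d>0.17$. With longer periods, Proposition 2 gives $0.286\le p(1/5)\le0.295$ and $d^*>0.32$.

## 6 Conclusions and future research

For zero-input linear observers with an attack-independent bound on the scaled error, the two zooming factors cannot be minimized separately. A tight zooming-out factor makes memory and time variation useless for zooming in. Relaxing it improves the guaranteed resilience whenever $1<\rho<1/q$, but never beyond $1/\psi$.

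We have not found a closed form for $p(\gamma)$ when $\gamma<r$. Other open questions are the smallest observer order needed to approach the boundary, and the boundary for a completely known or directed graph.

## Appendix – Proofs of Proposition 2 and Theorem 2

The lower bounds are maximum-principle arguments of Bernstein–Walsh type [14]. The construction is modeled on Schläfli's integral for Legendre polynomials. Constants in this appendix do not depend on $n$, $m$ or $\lambda$.

### A.1 Coordinates

Let $\gamma\le r$ and $g=\sqrt{1-\gamma^2}=1/\cosh\tau_0$. Rescaling $c$ shows that $E_n$ depends on $[a,b]$ only through $\chi$. We may thus take $a=ge^{-\ell_0}$ and $b=ge^{\ell_0}$.

Write $\lambda=ge^{-s_\lambda}$, with $|s_\lambda|\le\ell_0$, and let $z=e^{s+i\phi}$ be a complex variable. When $\cos\phi\ge g$, define $\tau\in[0,\tau_0]$ by $\cos\phi=g\cosh\tau$. The identity

$$|1-\lambda z|^2-\gamma^2=2\lambda|z|\big(g\cosh(s-s_\lambda)-\cos\phi\big)$$

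gives

$$\mathbb D_\lambda:=\{|1-\lambda z|\le\gamma\}=\{\cos\phi\ge g,\ |s-s_\lambda|\le\tau\}. \tag{13}$$

If $\gamma<r$, the disc $\mathbb D_b$ lies strictly inside the unit circle and $\mathbb D_a$ lies strictly outside it.

For $\ell>0$, set

$$J(z)=\frac{\cosh\ell-\frac12(z+z^{-1})}{\sinh\ell},\qquad Y(z)=\frac{\cosh\ell\cos\phi-\cosh s}{\sinh\ell},\qquad p_0=\tanh\frac\ell2.$$

On the unit circle, $J$ is real and $J\ge J(1)=p_0$. Direct expansion gives

$$|J|^2=\sin^2\phi+Y^2, \tag{14}$$

and hence

$$|J|^2-\gamma^2=Y^2-g^2\sinh^2\tau\qquad\text{when }\cos\phi\ge g. \tag{15}$$

### A.2 Proof of Proposition 2 a) and c)

Let $\gamma<r$. Suppose that $L[1]=1$ and $|P_m(\lambda)|\le E\gamma^{m-n}$ for $m\le n$ and $\lambda\in[a,b]$. Define

$$H_\lambda(z)=-\lambda\sum_{m=0}^n\frac{P_m(\lambda)}{(1-\lambda z)^{m+1}}=L\left[\frac{1}{z-c}\left(1-\Big(\frac{1-\lambda c}{1-\lambda z}\Big)^{n+1}\right)\right].$$

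Its only pole is $1/\lambda$, with residue $1$. Differentiating the second expression gives

$$\partial_\lambda H_\lambda(z)=-(n+1)\frac{P_n(\lambda)}{(1-\lambda z)^{n+2}}. \tag{16}$$

The function $H=H_b-H_a$ therefore satisfies

$$\max_{|z|=1}|H|\ge\Big|\frac1{2\pi i}\oint_{|z|=1}H\,dz\Big|=1, \tag{17}$$

$$|H(z)|\le CnE\gamma^{-n}\quad\text{if }|1-az|\ge\gamma\text{ and }|1-bz|\ge\gamma, \tag{18}$$

$$|H(z)|\le CnE\Big(\min_{\lambda\in[a,b]}|1-\lambda z|\Big)^{-n-2}\quad\text{if }z\notin[1/b,1/a]. \tag{19}$$

Here (18) follows from the sum defining $H_\lambda$, and (19) from integrating (16).

*Part a).* Take $\ell=\ell_-$. Since $p(\gamma)\ge\gamma$, we may assume that $p_0>\gamma$. This forces $\gamma<r$, for otherwise $\cosh\ell\le\cosh^2\tau_0\le\cosh2\tau_0$. Let $L$ be a minimizer in (7), with $E=E_n$.

Consider the bounded open set $\Omega=\{Y>0,\ |J|>\gamma\}$, whose closure avoids $0$. It is disjoint from $\mathbb D_a\cup\mathbb D_b$. Indeed, in these discs (13) gives $|s|\ge\ell_0-\tau$. Since $g\cosh\ell=\cosh\ell_0$, we obtain

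$$Y\sinh\ell\le\cosh\ell_0\cosh\tau-\cosh(\ell_0-\tau)=\sinh\ell_0\sinh\tau\le g\sinh\ell\sinh\tau.$$

By (15), $Y>0$ then implies $|J|\le\gamma$.

At a boundary point of $\Omega$ with $|J|=\gamma$, (18) gives $|HJ^n|\le CnE_n$. At any other boundary point, $Y=0$. There (14) gives $|1-\lambda z|\ge|\sin\phi|=|J|\ge\gamma$ for all $\lambda$, and (19) yields the same bound. By the maximum principle, $|HJ^n|\le CnE_n$ throughout $\Omega$.

Now let $|z|=1$. If $Y>0$, then $z\in\Omega$ and $J\ge p_0$. If $Y\le0$, then $\cos\phi\le1/\cosh\ell$, so $|1-\lambda z|\ge\tanh\ell\ge p_0$ for all $\lambda>0$, and (19) applies. In both cases $|H|\le CnE_np_0^{-n}$.

By (17), $E_n\ge p_0^n/(Cn)$. Proposition 1 c) gives $p(\gamma)\ge p_0$. Inequality (1) follows from Proposition 1 a) and

$$\frac{1-p_0^2}{1+p_0^2}=\frac1{\cosh\ell_-}=\sqrt{(1-\gamma^2)(1-r^2)}.$$

*Part c).* Inequality (8) holds for $\lambda=a,b$. Its case $m=0$ gives $\gamma_2\ge\rho$, so $\gamma_1/\gamma_2\le\bar\gamma$. Since (18) uses only the two endpoints, it holds with $\gamma=\bar\gamma$ and $E=C(\bar\gamma\gamma_2/\rho)^n$. Statements (16) and (17) need no bounds on $P_m$, and (16) shows that $H(z)=O(|z|^{-n-2})$ at infinity.

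Let $\mathcal G$ be the Green function of the exterior of $\mathbb D_a\cup\mathbb D_b$. It is positive and harmonic there, vanishes on the boundary, and equals $\ln|z|+O(1)$ at infinity. The subharmonic function $\ln|H|+n\mathcal G$ tends to $-\infty$ at infinity. Hence

$$|H|\le Cn(\gamma_2/\rho)^ne^{-n\mathcal G}.$$

Letting $n\to\infty$ in (17) gives $\gamma_2/\rho\ge\exp\big(\min_{|z|=1}\mathcal G\big)>1$. ∎

### A.3 Proof of Proposition 2 b)

For $\gamma\ge r$, take $n=1$ and let $L$ be evaluation at $2/(a+b)$. This gives $E_1=\gamma$.

For $\gamma\le r$, define on all polynomials

$$L_{\ell,n}[f]=\frac1Z\oint_{|z|=1}\frac{f(z)}{J(z)^{n+1}}\frac{dz}{2\pi iz},\qquad Z=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\phi}{J(e^{i\phi})^{n+1}}. \tag{20}$$

This functional is real on real polynomials, and $L_{\ell,n}[1]=1$. Restricting the second integral to $|\phi|\le1/n$ gives $Z\ge p_0^{-n}/(Cn)$. Since

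$$zJ(z)=\frac{(z-e^{-\ell})(e^\ell-z)}{2\sinh\ell},$$

the first integrand has finite poles only at $e^{\pm\ell}$. The following lemma gives $E_n\le Cnp_0^n$ and completes the proof.

**Lemma 1.** Let $\gamma\le r$ and $\ell=\ell_+$, with the normalization of A.1. For all $m\ge0$ and $\lambda\in[a,b]$,

$$\big|L_{\ell,n}[(1-\lambda c)^m]\big|\le Cn\,p_0^n\,\gamma^{-(n-m)^+}.$$

**Proof.** We have $\ell>\ell_0$. The ratio $\cosh(\ell-\tau)/\cosh(\ell_0-\tau)$ therefore decreases in $\tau$, and it equals $1/g$ at $\tau_0$. Thus

$$\cosh(\ell_0-\tau)\le g\cosh(\ell-\tau),\qquad0\le\tau\le\tau_0. \tag{21}$$

Define a closed contour $\Gamma_\lambda$, parametrized by $|\phi|\le\pi/2$, as follows.

- Where $\cos\phi\le g$, take $|z|=\cos\phi/\lambda$. By (14), $\gamma\le|1-\lambda z|=|\sin\phi|\le|J|$.
- Where $\cos\phi\ge g$, let $s$ be the point of $[s_\lambda-\tau,s_\lambda+\tau]$ nearest to $0$. Then $|s|\le\ell_0-\tau$, and (21) gives $Y\ge g\sinh\tau$. By (13) and (15), $|1-\lambda z|\le\gamma\le|J|$.

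The pieces join continuously. The contour meets the real axis only at $0$ and at one point of $(e^{-\ell},e^\ell)$. It encloses $e^{-\ell}$ but not $e^\ell$, so it may replace the unit circle in (20).

Its length is uniformly bounded, because $|z|$ is bounded and monotone on each of four arcs. The quantity $|zJ|$ is uniformly bounded below on it, because $|J|\ge\gamma$ and $zJ$ has a nonzero limit at $0$. Finally, $|1-\lambda z|\le\min\{1,|J|\}$ on $\Gamma_\lambda$, so

$$|1-\lambda z|^m|J|^{-n}\le\gamma^{-(n-m)^+}.$$

The lower bound on $Z$ gives the claim. ∎

### A.4 Proof of Theorem 2

Let $\xi=1/(3\sqrt\chi)$ and $\ell=\ln(1/\xi)$. Then

$$p_0=\frac{1-\xi}{1+\xi}\le e^{-2\xi},\qquad J(z)=\frac{(1-\xi/z)(1-\xi z)}{1-\xi^2}.$$

Rescale so that $a=1-p_0$, which gives $b\le1/(2\xi)$. Use the bank of period $n$ built from $L_{\ell,n_0}$, where $n_0=\lceil(1-\nu)n\rceil$.

*Small eigenvalues.* Apply Lemma 1 to the interval $[1-p_0,1+p_0]$ with $\gamma=p_0$. This interval has the normalization of A.1, with $\ell_0=\tau_0=\ell/2$ and $\ell_+=\ell$. For $\lambda$ in it and $m\le n$,

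$$|P_m(\lambda)|\le Cn\,p_0^{\min\{m,n_0\}}\le Cn\,e^{-2\xi(1-\nu)m}.$$

*Large eigenvalues.* For $1+p_0\le\lambda\le b$, put $\varrho=\sqrt{1-\lambda\xi}\ge1/\sqrt2$. The circle $|1-\lambda z|=\varrho$ coincides with the circle $|1-\xi/z|=\varrho$. It encloses $\xi$ and lies in $\xi/2\le|z|\le1+\xi$, so it may replace the unit circle in (20). On it, since $\xi\le1/3$,

$$\frac{p_0\varrho}{|J|}\le\frac{(1-\xi)^2}{1-\xi-\xi^2}\le1-\frac\xi2.$$

Hence $|P_m(\lambda)|\le Cn\,e^{-\xi n_0/2}\varrho^{\,m-n_0}$.

In both cases there is $\varrho_\lambda\in(0,1)$ such that

$$|P_m(\lambda)|\le Cn\,e^{-\omega n}\varrho_\lambda^{\,m-(1-\nu)n},\qquad\omega=\frac{\xi(1-\nu)^2}{2}=\frac{(1-\nu)^2}{6\sqrt\chi}.$$

As $\omega>\ln\rho$, we can fix $n$ with $Cne^{-\omega n}\rho^n<1$. This choice does not involve $\kappa$ or $\eta$. For a given attack, the first $t$ periods contain at least $(1-\nu)nt-O(1)$ successes. The powers of $\varrho_\lambda$ arising in (9) therefore have a bounded product, and $\Phi_\lambda(k,0)\to0$ exponentially. Tracking follows as in Proposition 1 b). ∎
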